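\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tsol}{\theta_{\mathrm{sol}}}

\title{\LARGE \bf A Short Proof of the Guarantees of Sequential Randomized Algorithms for Uncertain Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential randomized algorithms of Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang return, with confidence $1-\delta$, a design whose probability of violation is at most $\varepsilon$. The published proof rests on the exact scenario bound of Campi and Garatti, which carries nearly all of the difficulty. We give a short proof of the whole result, the scenario bound included, with the original sample sizes and with degenerate problems allowed. Each constraint is loosened by a random scalar, and the residuals at the optimum are sorted. Helly's theorem and symmetry then identify an exact distribution, and Fatou's lemma removes the loosening. Both full and partial constraint satisfaction are covered.
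\end{abstract}

\section{Introduction}
Randomization has become a standard way of handling uncertainty in control design, see \cite{TCD}. In the scenario approach \cite{CC05,CC06}, a convex problem with infinitely many constraints is replaced by one with finitely many sampled constraints. Since the sample may be large, Chamanbaz et al.\ \cite{source} proposed to solve scenario problems of growing size, and to stop as soon as a candidate passes a test on fresh samples. Their main result states that the output has probability of violation at most $\varepsilon$ with confidence $1-\delta$. Related validation schemes are studied in \cite{Oishi,ATLR,RSD}.

The proof in \cite{source} has two parts. Early exits are controlled by a union bound. The last candidate is returned without a test, and for it the proof quotes the binomial bound of Campi and Garatti \cite{CG08}. This second part is the substantial one, and it cannot be bypassed (Remark~\ref{rem:necessary}). A simpler proof of the result of \cite{source} must therefore simplify the proof of that bound.

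The argument of \cite{CG08} has several layers. The distribution of the violation is first computed for fully supported problems. The computation is then extended to ``ball solutions'', which have their own notion of support constraint. A general problem is brought into this class by translating the constraints at random (``heating''), and a convergence analysis leads back to the original problem (``cooling''). Shorter arguments are known for nondegenerate problems, in which the support set is padded by means of auxiliary labels \cite{Cal10,Cal26a}. Nondegeneracy, however, is not assumed in \cite{source}, and it typically fails for discrete uncertainty. The recent theory of ordered decision rules \cite{Cal26b} allows degeneracy, but its bound has one more binomial term, so it does not give the sample sizes of \cite{source}. Finally, Zhang and Yang \cite{ZY} have extended the bound of \cite{CG08} to feasible sets with empty interior. We know that work only through the account in \cite{Cal26b}, so our comparison does not cover its proof.

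In this paper, we keep the general plan of \cite{CG08}, which is to perturb, find an exact distribution and pass to the limit. We use a different perturbation and follow a different random variable, with these advantages:
1.~constraints are enlarged by a random \emph{scalar}, so feasibility is automatic, and general position follows because a uniform random variable misses any given number;
2.~fully supported problems, ball solutions and padding are all replaced by sorting a list of real numbers;
3.~the limit is taken by comparing costs, with no compactness argument and no need for the perturbed solutions to converge;
4.~no integral is evaluated, with or without discarded constraints.
Apart from elementary convexity and probability, the proof of the main result uses only Helly's theorem and the fact that moments determine a distribution on $[0,1]$.

\section{Problem Formulation and Preliminaries}
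Let $\theta\in\Theta\subset\mathbb{R}^d$ be the design vector (the dimension $d$ is written $n_\theta$ in \cite{source}), let $q\in\mathbb{Q}$ be a random uncertainty, and let $f:\Theta\times\mathbb{Q}\to\mathbb{R}$. Each value of $q$ defines a constraint set
\[
C(q)\doteq\{\theta\in\Theta: f(\theta,q)\le0\}.
\]
\begin{definition}[Probability of Violation]
For $\theta\in\Theta$, put $V(\theta)\doteq\Pr\{q:\theta\notin C(q)\}$.
\end{definition}

Fix $\varepsilon,\delta\in(0,1)$ and write
\begin{equation}\label{eq:Phi}
\Phi(n,r)\doteq\binom{r+d-1}{r}\sum_{i=0}^{r+d-1}\binom{n}{i}\varepsilon^i(1-\varepsilon)^{n-i}.
\end{equation}
The sum is the probability that fewer than $r+d$ of $n$ independent uniform points of $(0,1)$ fall in $(0,\varepsilon]$. Hence $\Phi$ is nonincreasing in $n$ and nondecreasing in $r$, and $\Phi(n,r)<1$ implies $n\ge r+d$.

We use Helly's theorem in the following form \cite[Theorem 21.6]{Rock}: if finitely many convex subsets of $\mathbb{R}^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.

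\subsection{The Scenario Approach}
Given independent identically distributed (i.i.d.) samples $q^{(1)},q^{(2)},\ldots$ of $q$ and a finite nonempty index set $I$, the scenario problem is
\begin{equation}\label{eq:scenario}
\min_{\theta}\ c^T\theta\quad\text{subject to}\quad\theta\in C(q^{(i)}),\ i\in I.
\end{equation}
The hypotheses are those of \cite{source}.
\begin{assumption}[Convexity]\label{as:convex}
The set $\Theta$ is closed and convex, and every function $f(\cdot,q)$ is convex.
\end{assumption}
\begin{assumption}[Feasibility and Uniqueness]\label{as:unique}
Whatever the number and the values of the samples, the feasible set of \eqref{eq:scenario} contains a ball, and the minimum is attained at exactly one point, denoted by $\hth_I$.
\end{assumption}

As in \cite{source}, measurability is taken for granted.\footnote{The auxiliary quantities of Appendix~\ref{app:one} need nothing beyond measurability of each $f(\theta,\cdot)$. The feasible sets involved are convex with nonempty interior, so distances and optimal values are infima over rational points. The minimizer of \eqref{eq:relaxed} is a limit of nearly optimal rational points.} The next lemma is the bound of \cite{CG08}. It is proved from scratch in Appendix~\ref{app:one}.

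\begin{lemma}\label{lem:scenario}
Under Assumptions \ref{as:convex} and \ref{as:unique}, if $|I|=n\ge d$, then $\Pr\{V(\hth_I)>\varepsilon\}\le\Phi(n,0)$.
\end{lemma}

\subsection{Scenario with Discarded Constraints}
One may also draw $n$ samples, discard $r$ of them, and solve \eqref{eq:scenario} with the rest. We call the removal \emph{optimal} if no other choice of $r$ samples gives a lower cost. Ties may be broken in any way. This is the removal used in \cite{source}.

\begin{lemma}\label{lem:discard}
Under Assumptions \ref{as:convex} and \ref{as:unique}, let $\hth$ be the solution obtained by discarding $r$ out of $n\ge r+d$ samples. Suppose that, almost surely, the removal is optimal or $\hth$ violates all the discarded constraints. Then $\Pr\{V(\hth)>\varepsilon\}\le\Phi(n,r)$.
\end{lemma}

This bound is due to Campi and Garatti \cite{CG11}, who assume that the discarded constraints are violated. In a degenerate problem an optimal removal need not have that property, so the proof in Appendix~\ref{app:two} covers both cases.

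\section{Sequential Randomized Algorithms}
We now restate the two algorithms of \cite{source} and their guarantees. All sample sizes are fixed in advance, and each step draws new samples, independent of all others.

\subsection{Full Constraint Satisfaction}
Algorithm~\ref{alg:full} stops early only if a candidate satisfies every validation constraint.

\begin{algorithm}[ht]
\caption{\textsc{Full Constraint Satisfaction} \cite{source}}\label{alg:full}
Choose an integer $k_t>1$ and $\alpha>0$. Put $\mathcal{S}\doteq\sum_{j=1}^{k_t-1}j^{-\alpha}$, and let $N$ be the least integer with $\Phi(N,0)\le\delta/2$. For $k=1,\ldots,k_t$:
\begin{enumerate}
\item \textsc{Design.} Compute a candidate by solving \eqref{eq:scenario} with $N_k\ge Nk/k_t$ samples. If $k=k_t$, return it as $\tsol$.
\item \textsc{Validation.} Draw
\begin{equation}\label{eq:M1}
M_k\ge\frac{\alpha\ln k+\ln\mathcal{S}+\ln(2/\delta)}{\ln\bigl(1/(1-\varepsilon)\bigr)}
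\end{equation}
samples. If the candidate violates none of them, return it as $\tsol$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Theorem 1 of \cite{source}]\label{th:full}
Under Assumptions \ref{as:convex} and \ref{as:unique}, the output of Algorithm~\ref{alg:full} satisfies $\Pr\{V(\tsol)\le\varepsilon\}\ge1-\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

\begin{remark}[Role of the Scenario Bound]\label{rem:necessary}
Let $|I|=n$, and suppose that $\Phi(n,0)<1/2$ and $V(\hth_I)>0$ almost surely. Run Algorithm~\ref{alg:full} with $\delta=2\Phi(n,0)$, $k_t=2$ and $N_1=N_2=n$. As $M_1\to\infty$, the probability of an early exit tends to zero, so Theorem~\ref{th:full} gives $\Pr\{V(\hth_I)>\varepsilon\}\le2\Phi(n,0)$. For such problems, any proof of the theorem thus proves Lemma~\ref{lem:scenario} up to a factor of two.
\end{remark}

\begin{remark}[Origin of the Ingredients]
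The use of Helly's theorem in scenario problems goes back to \cite{CC05}. Identifying the distribution through its moments is due to \cite{CG08}, and we use that argument in the form found in \cite{Cal26a}. The $d$th largest residual takes over the role of the ball radius in \cite{CG08}. Perturbing right-hand sides is a classical remedy for degeneracy \cite{Charnes}, whose random version is known as dithering in quantile regression \cite{Koenker}. The quadratic term in \eqref{eq:relaxed} is Tikhonov regularization, and the contraction \eqref{eq:shrink} is a standard device for error bounds \cite{Robinson}. The union bound over iterations follows \cite{Oishi,source}, and the one over discarded sets follows \cite{CG11}. Our contribution is to combine these ideas so that the intermediate theory is no longer needed.
\end{remark}

\subsection{Partial Constraint Satisfaction}
Algorithm~\ref{alg:partial} tolerates some violations in both steps. The parameter $r$ is introduced in \cite{source} as the number of discarded constraints, and we accordingly take the last iteration to discard at most $r$ of them. Without such a limit one could discard almost all of a very large sample, and no guarantee would hold.

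\begin{algorithm}[ht]
\caption{\textsc{Partial Constraint Satisfaction} \cite{source}}\label{alg:partial}
Choose integers $k_t>1$ and $r\ge0$. Let $N$ be the least integer with $\Phi(N,r)\le\delta/2$, and put
\[
\beta_v\doteq\max\left\{1,\frac{\ln(1/\delta)}{4\varepsilon k_t\ln(2k_t/\delta)}\right\},\qquad\eta_k\doteq(k\beta_v)^{-1/2}.
\]
For $k=1,\ldots,k_t$:
\begin{enumerate}
\item \textsc{Design.} Draw $N_k\ge Nk/k_t$ samples, keep $N_{k,r}\ge(N-r)k/k_t$ of them by optimal removal, and compute a candidate by solving \eqref{eq:scenario}. If $k=k_t$, return it as $\tsol$.
\item \textsc{Validation.} Draw
\begin{equation}\label{eq:M2}
M_k\ge\frac{2}{\eta_k^2\,\varepsilon}\ln\frac{2k_t}{\delta}
\end{equation}
samples. If the candidate violates at most $(1-\eta_k)\varepsilon M_k$ of them, return it as $\tsol$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Theorem 2 of \cite{source}]\label{th:partial}
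Under Assumptions \ref{as:convex} and \ref{as:unique}, the output of Algorithm~\ref{alg:partial} satisfies $\Pr\{V(\tsol)\le\varepsilon\}\ge1-\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\section{Conclusions}
We proved both guarantees of \cite{source} without quoting any result of scenario theory. They follow from one fact. After a random scalar loosening, the probability that a new constraint is at least as tight as the $d$th tightest sampled one is distributed as a uniform order statistic, whether or not the original problem is degenerate or fully supported.

\appendices
\section{Proof of Theorem \ref{th:full}}\label{app:one}
Attach to the samples independent offsets $u_1,u_2,\ldots$, uniform on $(0,1)$ and independent of the samples. For $s\in\{1,\frac12,\frac13,\ldots\}$, define the \emph{residuals}
\[
g_i(\theta)\doteq\dist\bigl(\theta,C(q^{(i)})\bigr)-su_i,
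\]
which are convex and continuous on $\mathbb{R}^d$. For a finite set $I$, possibly empty, let $\theta_I$ solve
\begin{equation}\label{eq:relaxed}
\min_{\theta\in\mathbb{R}^d}\ J(\theta)\doteq c^T\theta+s\|\theta\|^2\quad\text{subject to}\quad g_i(\theta)\le0,\ i\in I.
\end{equation}
The feasible set is nonempty, closed and convex, so $\theta_I$ exists and is unique. Since local minimizers of a convex problem are global,
\begin{itemize}
\item[(S)] adding or deleting constraints whose residuals at the minimizer are negative does not change the minimizer.
\end{itemize}
For $|I|\ge d$, let $\ell_I\le0$ be the $d$th largest of the numbers $g_i(\theta_I)$, $i\in I$, counted with multiplicity. With $j$ any index outside $I$, put
\[
W_I\doteq\Pr\bigl\{g_j(\theta_I)\ge\ell_I\ \big|\ (q^{(i)},u_i),\ i\in I\bigr\}.
\]
The objects $g_i$, $J$, $\theta_I$, $\ell_I$ and $W_I$ depend on $s$, which stays fixed in Steps 1 and 2.

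\medskip
\noindent\textbf{Step 1 (No ties).} \emph{If $d\le|K|<\infty$, then $T_K\doteq\{i\in K:g_i(\theta_K)\ge\ell_K\}$ has exactly $d$ elements almost surely.}

For a fixed $B\subseteq K$, the point $\theta_B$ does not depend on the offsets outside $B$. Conditioning on all other variables, we see that the numbers $g_j(\theta_B)$, $j\in K\setminus B$, are almost surely nonzero and distinct. Assume that this holds for all the finitely many $B\subseteq K$.

The convex sets $\{J<J(\theta_K)\}$ and $\{g_i\le0\}$, $i\in K$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. This subfamily includes the first set, because the others all contain $\theta_K$. Hence $\theta_K=\theta_B$ for some $B\subseteq K$ with $|B|\le d$. By (S), we may delete from $B$ the indices with negative residual. The residuals at $\theta_K$ are then zero on $B$, and negative and distinct on $K\setminus B$. Since $|B|\le d$, the claim follows.

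\medskip
\noindent\textbf{Step 2 (Exact distribution).} \emph{If $|I|=n\ge d$, then $W_I$ is distributed as the $d$th smallest, $U_{(d)}$, of $n$ independent uniform points of $(0,1)$.}

Let $K$ consist of $I$ and $m\ge1$ further indices. Then
\begin{equation}\label{eq:equiv}
g_j(\theta_I)<\ell_I\ \text{ for all }j\in K\setminus I\quad\Longleftrightarrow\quad T_K\subseteq I.
\end{equation}
Indeed, either side gives $\theta_I=\theta_K$ by (S). At this common point, both sides say that at least $d$ residuals indexed in $I$ exceed all those indexed in $K\setminus I$. By Step 1 and symmetry, $T_K$ is uniformly distributed over the $d$-element subsets of $K$. Taking probabilities in \eqref{eq:equiv}, we get
\[
\E(1-W_I)^m=\binom{n}{d}\Big/\binom{n+m}{d}.
\]
The right-hand side is also the probability that the $d$ smallest of $n+m$ independent uniform points are among the first $n$, which equals $\E(1-U_{(d)})^m$. Moments determine a distribution on $[0,1]$, so the claim follows.

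\medskip
\noindent\textbf{Step 3 (Limit).} \emph{Fix the samples and offsets, and let $|I|\ge d$. If $\hth_I\notin C(q)$, then $\dist(\theta_I,C(q))\ge s$ for all small $s$. Consequently,}
\begin{equation}\label{eq:liminf}
V(\hth_I)\le\liminf_{s\to0}W_I.
\end{equation}

Suppose that $\dist(\theta_I,C(q))<s$ for infinitely many $s$, and consider only these values. By Assumption~\ref{as:unique}, the sets $C(q)$ and $C(q^{(i)})$, $i\in I$, contain a common ball, say with center $z$ and radius $\rho>0$. If $C$ is any one of these sets, then $\theta_I=y+se$ for some $y\in C$ and $\|e\|<1$. Therefore
\begin{equation}\label{eq:shrink}
p_s\doteq\frac{\rho\,\theta_I+sz}{\rho+s}=\frac{\rho\,y+s(z+\rho e)}{\rho+s}\in C.
\end{equation}
So $p_s$ is feasible for problem \eqref{eq:scenario} with the constraint $C(q)$ added. Since $\hth_I$ is feasible for \eqref{eq:relaxed}, we have $c^T\theta_I\le c^T\hth_I+s\|\hth_I\|^2$, and thus $\limsup c^Tp_s\le c^T\hth_I$. The solution of the augmented problem then costs at most $c^T\hth_I$. By uniqueness it is $\hth_I$, which contradicts $\hth_I\notin C(q)$.

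Hence a new sample violated by $\hth_I$ has positive residual at $\theta_I$ for all small $s$, whatever its offset. Since $\ell_I\le0$, Fatou's lemma gives \eqref{eq:liminf}.

\medskip
\noindent\textbf{Step 4 (Conclusion).} Let $|I|=n\ge d$. By \eqref{eq:liminf}, Fatou's lemma and Step 2,
\[
\Pr\{V(\hth_I)>\varepsilon\}\le\liminf_{s\to0}\Pr\{W_I>\varepsilon\}=\Pr\{U_{(d)}>\varepsilon\}=\Phi(n,0),
\]
which is Lemma~\ref{lem:scenario}.

Now draw the samples of all $k_t$ iterations of Algorithm~\ref{alg:full} in advance, and call a candidate bad if its probability of violation exceeds $\varepsilon$. The output is bad only if a bad candidate passes its test or the last candidate is bad. Given that the $k$th candidate is bad, it passes with probability at most $(1-\varepsilon)^{M_k}$. By \eqref{eq:M1} and $N_{k_t}\ge N$,
\[
\Pr\{V(\tsol)>\varepsilon\}\le\sum_{k=1}^{k_t-1}(1-\varepsilon)^{M_k}+\Phi(N_{k_t},0)\le\sum_{k=1}^{k_t-1}\frac{\delta k^{-\alpha}}{2\mathcal{S}}+\frac{\delta}{2}=\delta.
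\]
This proves Theorem~\ref{th:full}.\hfill$\blacksquare$

\begin{remark}[Empty Interior]
Measurability aside, the ball in Assumption~\ref{as:unique} is used only in Step 3. It can be dispensed with when all the sets $C(q)$ are closed, in agreement with \cite{ZY}. In that case Step 3 follows once $\theta_I\to\hth_I$. Suppose instead that $\|\theta_I-\hth_I\|\ge\rho>0$ for infinitely many $s$, and let $x_s$ be the point of the segment $[\hth_I,\theta_I]$ at distance $\rho$ from $\hth_I$. By convexity, $x_s$ is feasible for \eqref{eq:relaxed} and $J(x_s)\le J(\hth_I)$. A cluster point of $x_s$ is then a second solution of \eqref{eq:scenario}, which is impossible.
\end{remark}

\section{Proof of Theorem \ref{th:partial}}\label{app:two}
We keep the notation of Appendix~\ref{app:one} and first prove Lemma~\ref{lem:discard}. Let $K=\{1,\ldots,n\}$. For a given $s$, call a set $I\subseteq K$ of size $n-r$ \emph{critical} if
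\[
W_I>\varepsilon\quad\text{and}\quad g_j(\theta_I)\ge\ell_I\ \text{ for all }j\in K\setminus I.
\]
A fixed $I$ is critical with probability $\E[W_I^r\,\mathbf{1}\{W_I>\varepsilon\}]$. Take independent uniform points $U_1,\ldots,U_n$. By Step 2, the same expression is the probability that the $d$th smallest of the $U_i$, $i\in I$, exceeds both $\varepsilon$ and all the $U_j$, $j\in K\setminus I$. This event occurs exactly when the $(r+d)$th smallest of all $n$ points exceeds $\varepsilon$ and the $r$ points indexed outside $I$ are among the $r+d-1$ smallest. Summing over $I$, we obtain
\begin{equation}\label{eq:count}
\E[\text{number of critical sets}]=\Phi(n,r)\qquad\text{for every }s.
\end{equation}

Next, fix a realization with $V(\hth)>\varepsilon$. We show that a critical set exists for all small $s$. Let $A\doteq\{i\in K:\hth\in C(q^{(i)})\}$, which contains the $n-r$ retained indices. Every $I\subseteq A$ of size $n-r$ has $\hth_I=\hth$. If all the discarded constraints are violated, this holds because $A$ is the retained set. If the removal is optimal, it holds because $\hth$ is feasible for $I$ and $c^T\hth\le c^T\hth_I$.

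For each $s$, choose among these sets $I$ one that minimizes $J(\theta_I)$, breaking ties by the smallest value of $\sum_{i\in I}g_i(\theta_I)$. Then $g_j(\theta_I)\ge\ell_I$ for all $j\in A\setminus I$. Otherwise, form $I'$ by putting $j$ in place of an index of $I$ with residual $\ell_I$. The point $\theta_I$ is feasible for $I'$, so minimality of $J(\theta_I)$ and uniqueness give $\theta_{I'}=\theta_I$. The sum of the residuals has then decreased, a contradiction.

Step 3, applied to the finitely many possible $I$, shows that for all small $s$ we also have $W_I>\varepsilon$ and $g_j(\theta_I)>0\ge\ell_I$ for every $j\in K\setminus A$. The chosen set is therefore critical. Fatou's lemma and \eqref{eq:count} now give
\[
\Pr\{V(\hth)>\varepsilon\}\le\liminf_{s\to0}\Pr\{\text{a critical set exists}\}\le\Phi(n,r),
\]
which is Lemma~\ref{lem:discard}.

Finally, we use the Chernoff inequality, see e.g.\ \cite{TCD}: if $X$ is binomial with parameters $M$ and $v$, and $0<\eta\le1$, then $\Pr\{X\le(1-\eta)vM\}\le e^{-\eta^2vM/2}$. By \eqref{eq:M2}, a candidate with probability of violation $v>\varepsilon$ passes the $k$th test of Algorithm~\ref{alg:partial} with probability at most $e^{-\eta_k^2\varepsilon M_k/2}\le\delta/(2k_t)$. The last iteration discards $r'\le r$ out of $N_{k_t}\ge N$ samples, and $\Phi(N_{k_t},r')\le\Phi(N,r)\le\delta/2$. The union bound of Step 4 yields
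\[
\Pr\{V(\tsol)>\varepsilon\}\le(k_t-1)\frac{\delta}{2k_t}+\frac{\delta}{2}<\delta.
\]
This proves Theorem~\ref{th:partial}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ATLR} T.~Alamo, R.~Tempo, A.~Luque, and D.~R. Ramirez. Randomized methods for design of uncertain systems: Sample complexity and sequential algorithms. \emph{Automatica}, 52:160--172, 2015.

\bibitem{Cal10} G.~C. Calafiore. Random convex programs. \emph{SIAM J. Optim.}, 20(6):3427--3464, 2010.

\bibitem{RSD} G.~C. Calafiore. On repetitive scenario design. arXiv:1602.03796, 2016.

\bibitem{Cal26a} G.~C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026.

\bibitem{Cal26b} G.~C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

\bibitem{CC05} G.~C. Calafiore and M.~C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Math. Program.}, 102:25--46, 2005.

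\bibitem{CC06} G.~C. Calafiore and M.~C. Campi. The scenario approach to robust control design. \emph{IEEE Trans. Automat. Control}, 51(5):742--753, 2006.

\bibitem{CG08} M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19(3):1211--1230, 2008.

\bibitem{CG11} M.~C. Campi and S.~Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. \emph{J. Optim. Theory Appl.}, 148(2):257--280, 2011.

\bibitem{source} M.~Chamanbaz, F.~Dabbene, R.~Tempo, V.~Venkataramanan, and Q.-G. Wang. Sequential randomized algorithms for convex optimization in the presence of uncertainty. arXiv:1304.2222, 2013.

\bibitem{Charnes} A.~Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica}, 20(2):160--170, 1952.

\bibitem{Koenker} R.~Koenker. \emph{Quantile Regression}. Cambridge University Press, 2005.

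\bibitem{Oishi} Y.~Oishi. Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. \emph{Automatica}, 43(3):538--545, 2007.

\bibitem{Robinson} S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13(2):271--273, 1975.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{TCD} R.~Tempo, G.~C. Calafiore, and F.~Dabbene. \emph{Randomized Algorithms for Analysis and Control of Uncertain Systems, with Applications}. Springer, 2nd edition, 2013.

\bibitem{ZY} Zhang and Yang. Reference [40] of \cite{Cal26b}, as described in Section 1.2 of that paper.
\end{thebibliography}

\end{document}
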